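# A short proof of global consistency for the coarse ternary algebra of directed lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli defined a ternary algebra $\mathcal{PA}_t$ of relative positions of directed lines in the plane (d-lines), and a coarser version $c\mathcal{PA}_t$. His main theorem says that an atomic constraint problem over $c\mathcal{PA}_t$ is globally consistent if it is 4-consistent, that is, closed under constraint propagation. We give a short, self-contained proof. Once one d-line is taken as the axis, the constraints involving it prescribe a sign for each variable and a lexicographic order on angles and offsets. Every partial solution extends by insertion into this order, and one application of the closure condition verifies each constraint. The proof uses neither Helly's theorem, nor Isli and Cohn's theorem on orientations, nor the tables of the algebra. Closure under weak composition suffices.

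*Key words:* Relation algebra, Spatial reasoning, Directed lines, Constraint satisfaction, Global consistency.

## 1 Introduction

Qualitative spatial reasoning describes a scene with finitely many relations and draws inferences by composing them. Each inference looks at only a few objects. For any such calculus, one therefore wants to know whether a complete description that passes all local tests describes an actual scene.

Isli [4, Theorem 2] answered this for the algebra $c\mathcal{PA}_t$ of d-lines, in a strong form: if an atomic problem is 4-consistent, then every partial solution extends to a full one. His proof obtains the orientations from a theorem of Isli and Cohn [5], and then translates the d-lines with the help of a case analysis and Helly's theorem.

We prove the whole theorem, including its rotational part, from the definitions:

1. We take one d-line as the axis, and read signs and two total preorders from the constraints involving it.
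2. We insert the missing angles and offsets as these preorders dictate.
3. We verify any given constraint by sorting its three variables and using closure at the middle one.

Section 2 fixes the terminology on constraints, and Section 3 recalls the algebra. Section 4 expresses its atoms in coordinates. Section 5 proves the theorem. Section 6 compares the proof with earlier work, and Section 7 concludes.

### Where the ideas come from

Choosing orientations before translations, and locating parallel lines by one real number, are ideas of [4]. Our coordinates are the Hesse normal form together with a sign. Cutting a cyclic order at a point to obtain a linear order is classical. Folding the circle onto a two-coloured half-circle is the standard way to handle the dense local order; see [1] and [6, Section 3]. The insertion argument is Cantor's [2]. Our contribution is to show that these devices, with the sorting argument in item 3, give the entire theorem.

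## 2 Constraint satisfaction problems

### 2.1 Constraint matrices

As in [4], a ternary constraint satisfaction problem (CSP) $P$ on variables $X_1,\dots,X_n$ is given by a *constraint matrix*. This consists of a ternary relation $\mathcal T_{ijk}$ for each triple of indices, repetitions allowed, with two properties:

1. *Identity:* $\mathcal T_{iii}(x,y,z)$ implies $x=y=z$.
2. *Symmetry* (the converse and rotation properties): the truth of $\mathcal T_{ijk}(x,y,z)$ is unchanged when indices and arguments undergo the same permutation.

A *solution on* $J\subseteq\{1,\dots,n\}$ is a family $(d_j)_{j\in J}$ such that $\mathcal T_{ijk}(d_i,d_j,d_k)$ for all $i,j,k\in J$. The CSP is *atomic* if every entry of the matrix is a single atom of the algebra. Atoms are nonempty, and they partition the set of all triples.

### 2.2 Local and global consistency

$P$ is *globally consistent* if every solution on any set of indices, including the empty set, extends to a solution on all of them.

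The composition of ternary relations is
$$R\circ S=\{(w,x,z): R(w,x,y)\text{ and }S(w,y,z)\text{ for some }y\}.$$
The propagation algorithm of [4,5] repeats the operation
$$\mathcal T_{ijm}\leftarrow \mathcal T_{ijm}\cap(\mathcal T_{ijk}\circ\mathcal T_{ikm}).$$
Following the usage of [4, Section 5], we call $P$ *4-consistent* if it is closed under this operation. For an atomic $P$, we need only the following immediate consequence.

> **(W)** For all indices $(i,j,k,m)$, not necessarily distinct, there exist $w,x,y,z$ such that
> $$\mathcal T_{ijk}(w,x,y),\qquad \mathcal T_{ikm}(w,y,z),\qquad \mathcal T_{ijm}(w,x,z).$$

**Remark 1.** Condition (W) also covers the other usual meanings of 4-consistency.

1. The *weak composition* [8] of $R$ and $S$ is the union of the atoms that meet $R\circ S$. For an atomic CSP, closure under weak composition is exactly (W).
2. In Freuder's sense [3], 4-consistency means that every solution on three indices extends to any fourth. Suppose this holds non-vacuously, so that some three indices have a solution. Exchanging one index at a time shows that any three do, and hence so does every set of at most four. This gives (W). Strong 4-consistency likewise gives a solution on every set of at most four indices.

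## 3 Isli's algebra of d-lines

Two d-lines are *parallel* if their point sets are equal or disjoint. Otherwise they *cut* each other. The $\mathcal{PA}_t$ atom of a triple $(x,y,z)$ has two components.

### 3.1 The rotational component

Let $b(y,x)$ be $\mathsf e$, $\mathsf l$, $\mathsf o$ or $\mathsf r$ according as the anticlockwise angle from $x$ to $y$ is $0$, in $(0,\pi)$, $\pi$, or in $(\pi,2\pi)$. The rotational component, an atom of the algebra $\mathcal{CYC}_t$ of [5], records

- **(R)** $b(y,x)$, $b(z,y)$ and $b(z,x)$.

### 3.2 The translational component

The translational component records one of the following:

- **(T1)** if exactly one of $y,z$ is parallel to $x$: whether it lies to the left of, on, or to the right of $x$ (the atoms *cp* and *pc*);
- **(T2)** if both are parallel to $x$: the order of the three lines, ties included, from the left of $x$ to its right (the atoms *pp*);
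- **(T3)** if both cut $x$: whether, along $x$, we meet $y$ before, together with, or after $z$ (the atoms *cc*).

### 3.3 The coarse algebra

The algebra $c\mathcal{PA}_t$ retains (T3) only when $y$ and $z$ are parallel, and retains all the other data. From now on, an *atom* is an atom of $c\mathcal{PA}_t$: a class of triples that agree on the retained data.

The identity relation $\{(x,x,x)\}$ is an atom. Every atom is invariant under rotations and translations of the plane. So in (W) we may move any one of the four d-lines onto a d-line of our choice.

## 4 Coordinates for d-lines

Put $u_\alpha=(\cos\alpha,\sin\alpha)$ and $v_\alpha=(-\sin\alpha,\cos\alpha)$. The d-lines $x$ correspond bijectively to the triples
$$(s_x,\alpha_x,p_x)\in\{+1,-1\}\times[0,\pi)\times\mathbb R,$$
where $x$ has direction $s_xu_{\alpha_x}$ and point set $\{q: q\cdot v_{\alpha_x}=p_x\}$. We call these coordinates the *sign*, the *angle* and the *offset*. The *axis* $a$ is the d-line $(+1,0,0)$.

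**Definition 1.** The *pattern* of a pair $(x,y)$ is $(s_x,s_y,c(x,y))$, where
$$c(x,y)=\begin{cases}2\operatorname{sgn}(\alpha_y-\alpha_x)&\text{if }\alpha_x\neq\alpha_y,\\ \operatorname{sgn}(p_y-p_x)&\text{if }\alpha_x=\alpha_y.\end{cases}$$

Thus $c(x,y)\ge-1$ means $\alpha_x\le\alpha_y$, and $c(x,y)\ge0$ means $(\alpha_x,p_x)\le(\alpha_y,p_y)$ lexicographically. Directly from the definition,
$$c(x,y)\ge0\ \text{ and }\ c(y,z)\ge0\quad\Longrightarrow\quad c(x,z)=\max\{c(x,y),c(y,z)\}.\tag{1}$$

The next lemma contains all the geometry we need.

**Lemma 1.**

(a) *The patterns of $(x,y)$, $(y,z)$ and $(x,z)$ determine the atom of $(x,y,z)$.*

(b) *The atom of $(a,y,z)$ determines the pattern of $(y,z)$.*

**Proof.** We use three facts.

(i) The d-lines $x,y$ are parallel if and only if $\alpha_x=\alpha_y$. In that case $b(y,x)$ is $\mathsf e$ or $\mathsf o$ according as their signs agree or differ. Otherwise it is $\mathsf l$ or $\mathsf r$ according as $s_xs_y\sin(\alpha_y-\alpha_x)$ is positive or negative. This sine has the sign of $\alpha_y-\alpha_x$, because $|\alpha_y-\alpha_x|<\pi$.

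(ii) The left normal of $x$ is $s_xv_{\alpha_x}$. So the d-lines $y$ parallel to $x$, including $x$ itself, appear from left to right in decreasing order of $s_xp_y$.

(iii) Traverse $x$ as $t\mapsto p_xv_{\alpha_x}+t\,s_xu_{\alpha_x}$. A d-line $y$ cutting $x$ is met at the time $t_y$ given by $p_x\cos(\alpha_x-\alpha_y)+t_ys_x\sin(\alpha_x-\alpha_y)=p_y$. If $z$ is parallel to $y$, it follows that
$$t_z-t_y=\frac{p_z-p_y}{s_x\sin(\alpha_x-\alpha_y)}.$$

For (a), the patterns determine (R) by (i), determine (T1) and (T2) by (ii), and determine the retained case of (T3) by (iii).

For (b), we have $s_y=+1$ if and only if $b(y,a)\in\{\mathsf e,\mathsf l\}$, and likewise for $z$. Once the signs are known, $b(z,y)$ gives $\operatorname{sgn}(\alpha_z-\alpha_y)$ by (i). If the angles are equal, we also need $\operatorname{sgn}(p_z-p_y)$. When $y,z$ are parallel to $a$, (T2) gives it by (ii). When they cut $a$, (T3) gives it by (iii), where the denominator is $-\sin\alpha_y<0$. ∎

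## 5 Reasoning about atomic $c\mathcal{PA}_t$-CSPs

**Theorem 1.** *An atomic $c\mathcal{PA}_t$-CSP satisfying* (W) *is globally consistent. In particular, every 4-consistent atomic $c\mathcal{PA}_t$-CSP is globally consistent.*

Besides Lemma 1, the proof uses only insertion into a dense order. A real function $f$ *represents* a total preorder $\preceq$ if $f(j)\le f(k)\Leftrightarrow j\preceq k$ on its domain.

**Lemma 2.** *Let $\preceq$ be a total preorder on a finite set $I$. A function $f$ representing it on a subset $J$ extends to one representing it on $I$. If $f$ has values in $[0,\pi)$ and $J$ contains a least element of $I$, the extension can be taken with values in $[0,\pi)$.*

**Proof.** Treat the remaining elements one at a time. An element equivalent to one already treated gets the same value. Any other element gets a value strictly above those of its treated predecessors and strictly below those of its treated successors. Under the extra hypothesis it always has a treated predecessor, so its value is positive and can be chosen below $\pi$. ∎

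**Proof of Theorem 1.** Let $(d_j)_{j\in J}$ be a solution on $J$. Each $\mathcal T_{iii}$ is the identity atom, so any d-line is a solution on a single index, and we may assume $J\ne\emptyset$. After renumbering the variables and moving the plane, we may assume that $1\in J$ and $d_1=a$.

*Step 1: reading the constraints on the axis.* By Lemma 1(b), all pairs $(y,z)$ with $\mathcal T_{1jk}(a,y,z)$ have the same pattern. Call it the pattern *prescribed* for $(j,k)$. Condition (W) for $(1,j,k,m)$, with $w=a$, gives:

> $(\ast)$ For all $j,k,m$ there are d-lines $x,y,z$ such that $(x,y)$, $(y,z)$, $(x,z)$ have the patterns prescribed for $(j,k)$, $(k,m)$, $(j,m)$.

By $(\ast)$, the first sign prescribed for $(j,k)$ does not depend on $k$; call it $s_j$. By symmetry of the matrix, the pattern prescribed for $(j,k)$ then has the form $(s_j,s_k,c_{jk})$, with $c_{kj}=-c_{jk}$. Define
$$j\preceq k\iff c_{jk}\ge-1,\qquad\qquad j\sqsubseteq k\iff c_{jk}\ge0.$$
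Both relations are reflexive and total, since $c_{kj}=-c_{jk}$. Both are transitive by $(\ast)$, since on actual d-lines they are the comparison of angles and the lexicographic comparison.

Moreover, $1$ is least for $\preceq$. Indeed, (W) for $(1,1,1,k)$ gives $\mathcal T_{111}(a,x,y)$ and $\mathcal T_{11k}(a,x,z)$. Hence $x=a$ and $c_{1k}=c(a,z)\ge-1$.

*Step 2: inserting the missing d-lines.* For $j,k\in J$ we have $\mathcal T_{1jk}(a,d_j,d_k)$, so $(d_j,d_k)$ has its prescribed pattern. The given d-lines therefore have the signs $s_j$, their angles represent $\preceq$, and within each equivalence class of $\preceq$ their offsets represent $\sqsubseteq$.

By Lemma 2, extend the angles to a representation $j\mapsto\alpha_j\in[0,\pi)$ of $\preceq$ on all indices. Within each class of $\preceq$, extend the offsets to a representation $j\mapsto p_j$ of $\sqsubseteq$. For $j\notin J$, let $d_j$ be the d-line $(s_j,\alpha_j,p_j)$. Then
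$$c(d_j,d_k)=c_{jk}\qquad\text{for all }j,k.\tag{2}$$
This holds by the choice of angles if $|c_{jk}|=2$. Otherwise the angles are equal, and it holds by the choice of offsets.

*Step 3: verifying a constraint.* We show that $\mathcal T_{jkm}(d_j,d_k,d_m)$ for all $j,k,m$. By symmetry of the matrix, we may assume $j\sqsubseteq k\sqsubseteq m$.

Apply (W) to $(k,j,1,m)$, and move the third of the four d-lines onto $a$. After permuting arguments, we obtain d-lines $x,y,z$ with
$$\mathcal T_{1jk}(a,x,y),\qquad\mathcal T_{1km}(a,y,z),\qquad\mathcal T_{jkm}(x,y,z).$$
By the first two relations, $x,y,z$ have signs $s_j,s_k,s_m$, and $c(x,y)=c_{jk}\ge0$, $c(y,z)=c_{km}\ge0$. By (2), the same holds for $d_j,d_k,d_m$. Applying (1) to both triples gives
$$c(x,z)=\max\{c_{jk},c_{km}\}=c(d_j,d_m).$$
By Lemma 1(a), the triple $(d_j,d_k,d_m)$ lies in the same atom as $(x,y,z)$. That atom is $\mathcal T_{jkm}$. ∎

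**Corollary 1.** *Whether an atomic $c\mathcal{PA}_t$ constraint matrix of order $n$ has a solution can be decided with at most $2n^3$ look-ups in a fixed finite table.*

**Proof.** An instance of (W) depends only on three atoms, so it is one look-up. If a solution exists, all instances hold. Conversely, the proof above with $J=\{1\}$ constructs a solution using only the instances $(1,j,k,m)$ and $(k,j,1,m)$. ∎

## 6 Related work

### 6.1 Isli's proof

The only earlier proof of the theorem known to us is the original one [4]. It has four ingredients:

1. Closure under propagation implies strong 4-consistency [4, Theorem 1]. The argument rests on the exactness of the composition tables.
2. Strongly 4-consistent atomic $\mathcal{CYC}_t$-CSPs are globally consistent. This is imported from [5].
3. A case analysis over the translational atoms turns the constraints on a new d-line into intervals, which are then shown to meet pairwise.
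4. Helly's theorem gives a point common to these intervals.

We assume none of them. The first, for atomic $c\mathcal{PA}_t$-CSPs, is a consequence of Theorem 1. Note that a composition step involves only three of the four triples on four variables. The choice of the middle variable in Step 3 is what takes care of the fourth.

### 6.2 Isli and Cohn's orientations, and convexity methods

Our argument also reproves the second ingredient. For orientations, omit the offsets, so that $c$ takes only the values $0,\pm2$ and the two preorders coincide. Lemma 1 then needs only fact (i), and the rest of the proof is unchanged.

Lücke, Mossakowski and Wolter [7] later developed a general technique for deciding global consistency in calculi with convex base relations. The present proof is more special: it relies on the atoms being determined by signs and order comparisons.

## 7 Conclusion

Seen from one of its d-lines, an atomic $c\mathcal{PA}_t$-CSP satisfying (W) is a list of signs together with a lexicographic ordering problem. Global consistency then follows from the density of the real numbers.

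The coarsening is used only in Lemma 1(a). If three d-lines cut pairwise, translating one of them preserves all three patterns but can change (T3). Like Isli's theorem, our result therefore concerns $c\mathcal{PA}_t$ and makes no claim about the full algebra $\mathcal{PA}_t$.

## References

[1] M. Bodirsky, B. Bodor and P. Marimon. Taking model-complete cores. arXiv:2512.21278, 2025.

[2] G. Cantor. Beiträge zur Begründung der transfiniten Mengenlehre. *Mathematische Annalen* 46:481–512, 1895.

[3] E. C. Freuder. A sufficient condition for backtrack-free search. *Journal of the ACM* 29:24–32, 1982.

[4] A. Isli. A ternary Relation Algebra of directed lines. arXiv:cs/0307050, 2003.

[5] A. Isli and A. G. Cohn. A new approach to cyclic ordering of 2D orientations using ternary relation algebras. *Artificial Intelligence* 122:137–187, 2000.

[6] M. S. Kurilić and S. Todorčević. Posets of copies of countable ultrahomogeneous tournaments. arXiv:2310.09860, 2023.

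[7] D. Lücke, T. Mossakowski and D. Wolter. Qualitative reasoning about convex relations. In *Spatial Cognition VI*, LNCS 5248, pages 426–440. Springer, 2008.

[8] J. Renz and G. Ligozat. Weak composition for qualitative spatial and temporal reasoning. In *Principles and Practice of Constraint Programming (CP 2005)*. Springer, 2005.
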